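\documentclass[a4paper,reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wg}{\operatorname{wg}}
\newcommand{\lex}{\mathrm{lex}}

\begin{document}

\title[Weighted games without a quasi-polynomial enumeration]{A Class of Weighted Games that has No Quasi-Polynomial Enumeration Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A complete simple game is described by the sizes of its $t$ classes of equivalent agents and by its $r$ shift-minimal winning vectors. For fixed $t$ and $r$, the number of such games with $n$ agents is given by a quasi-polynomial in $n$. It has been asked whether weighted games can be enumerated in the same way. We show that they cannot. Their number is eventually quasi-polynomial if $t\le 3$ or $r\le 2$, but for $t=4$ and $r=3$ it does not even satisfy a linear recurrence with polynomial coefficients.

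We also study families of complete simple games whose data depend linearly on integer parameters, where $t$ and $r$ are constant within a family but otherwise unrestricted. The parameter sets of the weighted members are exactly the Boolean combinations of polynomial inequalities. Hence it is undecidable whether the games of such a family are all weighted.
\end{abstract}
\maketitle

\section{\uppercase{Introduction}}

\noindent
Many committees decide by adding up the weights of the supporters of a proposal and comparing the sum with a quota. Different weights may produce the same rule, so it is not obvious how many weighted rules there are. The oldest answer goes back to \cite{may}: if all $n$ agents are interchangeable, there are $n$ rules.

For agents of different strength it is useful to pass to the larger class of complete simple games, in which the agents only have to be ordered by their influence. By \cite{cf}, such a game is described by the sizes of its $t$ classes of equivalent agents and by its $r$ shift-minimal winning vectors. The conditions on these data are linear. This was used in \cite{kt13} to show that, for fixed $t$ and $r$, the number of complete simple games with $n$ agents is given by a computable quasi-polynomial.

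Let $\wg(n,t,r)$ count the weighted games among them, up to isomorphism. Whether $\wg(n,t,r)$ can be treated likewise was asked in \cite{fka}. The question motivates \cite{kt14}, which looks for classes of complete simple games that are all weighted, because these can be counted by the known method. That paper sketches an algorithm that tests linearly parameterized families with one unbounded class of agents for weightedness, and it asks for enumeration results for further classes. Formulas for $r=1$ are given in \cite{fkb}. For $r=1$ and for $t=2$, weightedness is characterized by trades between two coalitions, see \cite{ffk}, and this is again a linear condition.

In this paper we answer the question in the negative and locate the first failure. The function $\wg(n,t,r)$ is eventually a quasi-polynomial whenever $t\le3$ or $r\le2$. In the smallest remaining case there is a quasi-polynomial $Q$ with
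\[
  c\,n^5\log n\le \wg(n,4,3)-Q(n)\le C\,n^{11/2}
\]
for large $n$ and constants $c,C>0$, see Theorem~\ref{thm_count}. So $\wg(n,4,3)$ is not a quasi-polynomial, and its generating function has the unit circle as a natural boundary. We make no claim about the other pairs with $t\ge4$ and $r\ge3$.

The cause is that weightedness can depend on a product of two parameters, see Lemma~\ref{lem_example}. One such family does not settle the question, since the non-linear contributions of different families might cancel. Most of Section~\ref{sec_count} serves to exclude this.

If $t$ and $r$ may be large, then every Boolean combination of polynomial inequalities is the weightedness condition of some linearly parameterized family, and no other conditions occur, see Theorem~\ref{thm_universal}. It follows that the test of \cite{kt14} cannot be extended to arbitrarily many unbounded classes: no algorithm decides whether the games of such a family are all weighted.

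\section{\uppercase{Complete simple games}}

\noindent
We write $\N=\{0,1,2,\dots\}$. The $p$th unit vector is $e_p$, the all-one vector is $\one$, and vectors are compared coordinatewise.

\begin{definition}
A simple game divides the subsets of a finite set of agents into winning and losing coalitions, such that the empty set loses, the full set wins, and supersets of winning coalitions win. It is weighted if there are non-negative weights and a quota such that a coalition wins exactly if its weight reaches the quota. It is complete if the agents can be listed such that replacing a member of a winning coalition by an earlier non-member always gives a winning coalition.
\end{definition}

Weighted games are complete. The interchangeable agents of a complete simple game form consecutive classes, called types. Their sizes, starting with the strongest class, form the \emph{type composition} $\widehat n=(n_1,\dots,n_t)$. We describe a coalition with $x_p$ members in class $p$ by its partial sums $y_p=x_1+\dots+x_p$. With $y_0=0$, these vectors form the set
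\[
  D=\{y\in\Z^t \mid 0\le y_p-y_{p-1}\le n_p\text{ for }1\le p\le t\}.
\]
In these coordinates the usual shift order is just $\le$, and the winning vectors are closed upwards. The minimal winning vectors of $D$ are called \emph{shift-minimal winning} (SMW), and the maximal losing ones \emph{shift-maximal losing} (SML). We call $p$ a \emph{peak} of $y$ if $y-e_p\in D$, i.e., if $x_p>0$ and, for $p<t$, also $x_{p+1}<n_{p+1}$.

\begin{theorem}[\cite{cf}]\label{thm_cf}
The isomorphism classes of complete simple games with $t$ types correspond bijectively to the pairs $(\widehat n,\mathcal S)$, where $\widehat n\in\N_{>0}^t$ and $\mathcal S\ne\{0\}$ is a non-empty antichain in $D$ such that every $p<t$ is a peak of some member of $\mathcal S$. Here $\mathcal S$ is the set of SMW vectors.
\end{theorem}

We put $r=|\mathcal S|$. A real vector $u$ \emph{separates} a set $F\subseteq D$ if $u\cdot y>u\cdot y'$ for all winning $y\in F$ and all losing $y'\in F$. If $u$ is given on some coordinates only, the product is taken over these coordinates.

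\begin{lemma}\label{lem_u}
A complete simple game is weighted if and only if some positive vector $u$ satisfies $u\cdot s>u\cdot\ell$ for all SMW vectors $s$ and all SML vectors $\ell$. The entries of $u$ can be chosen distinct.
\end{lemma}
\begin{proof}
Averaging a representation over each class gives weights $w_1>\dots>w_t\ge w_{t+1}:=0$. For $u_p=w_p-w_{p+1}$ we have $w\cdot x=u\cdot y$, and the strict inequalities allow a small perturbation. For the converse put $w_p=u_p+\dots+u_t$.
\end{proof}

For fixed $t$ and $r$ we identify a game with the integer tuple $(\widehat n,\mathcal S)$, where $\mathcal S$ is sorted lexicographically. A set of integer tuples is \emph{definable} if it is described by a first-order formula over $(\Z,+,<)$, i.e., in Presburger arithmetic. A function of $n$ is \emph{eventually quasi-polynomial} if, for some modulus and all large $n$, it is a polynomial on each residue class.

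\begin{theorem}[\cite{gs,es}, see also \cite{woods}]\label{thm_presburger}
Every definable set is a finite disjoint union of cells $\{b_0+m_1b_1+\dots+m_db_d\mid m\in\N^d\}$, where the $b_a$ are integer vectors and $b_1,\dots,b_d$ are linearly independent. The number of games with $n$ agents in a definable set is eventually quasi-polynomial and can be computed from the defining formula.
\end{theorem}

For every SMW vector $s$, an SML vector satisfies some inequality $y_p<s_p$, and it is the greatest element of $D$ satisfying these $r$ inequalities. So there are at most $t^r$ SML vectors, and they are definable functions of the game.

\section{\uppercase{(Non-) Weightedness in linear families}}

\noindent
We start with the family that is responsible for the failure of quasi-polynomiality. It is easier to describe by the opponents of a proposal. Let $\delta\in D$ be the vector of partial sums of the complement of a coalition.

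\begin{lemma}\label{lem_example}
Consider integers with $Z\ge6$, $1\le n_1\le Z-2$, $M\ge1$, $M+2\le A<Z$, and $n_2,n_3,n_4>Z$. Let a coalition win if $\delta$ is less than or equal to one of
\[
 (0,0,A,Z),\qquad (0,1,M+1,Z),\qquad (n_1,Z-2,Z-1,Z-1).
\]
This is a complete simple game with $t=4$ and $r=3$. It is weighted if and only if
\[
  (n_1+1)\,M<A .
\]
The family contains $\Theta(n^5\log n)$ weighted games with $n$ agents.
\end{lemma}
\begin{proof}
The three vectors are incomparable. The first corresponding SMW vector has the peaks $2$ and $3$, and the second has the peak $1$. So Theorem~\ref{thm_cf} applies, and different parameters give different games. Distinguishing $\delta_4>Z$, $\delta_4=Z$, and $\delta_4<Z$, we see that a coalition loses exactly if $\delta$ is greater than or equal to one of
\begin{gather*}
 (0,0,0,Z+1),\quad(1,1,1,Z),\quad(0,2,2,Z),\quad(0,1,M+2,Z),\\
 (0,0,A+1,Z),\quad(0,Z-1,Z-1,Z-1).
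\end{gather*}
The game is weighted if and only if some positive $u$ gives each of these six vectors a larger value than each of the first three. In particular we need
\[
  u_1>Mu_3,\qquad u_2>n_1u_1,\qquad (A-M)u_3>u_2,
\]
which implies $(n_1+1)M<A$.

Conversely, assume this inequality and put $u_1=M+\frac1{4n_1}$, $u_2=A-M-\frac12$, $u_3=1$. Then $u_2>n_1u_1$ and $u_2\ge A/2$. On the first three coordinates the winning vectors have the values $A$, $A+\frac12$, and $V=n_1u_1+(Z-2)u_2+Z-1>2A+1$. The four losing vectors with $\delta_4=Z$ have values above $A+\frac12$, and the last losing vector has a value above $V$. Hence $u_4=V-A-\frac12$, which exceeds $A+\frac12$, completes a solution.

There are $\Theta(n\log n)$ pairs with $(n_1+1)M<n$, which gives the upper bound. For the lower bound choose $Z\in[\frac n{10},\frac n9]$, $A\in[\frac n{20},Z-1]$, $n_2,n_3\in[\frac n8,\frac n4]$, and any pair with $(n_1+1)M<\frac n{20}$.
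\end{proof}

With more types and more SMW vectors, arbitrary polynomials occur.

\begin{definition}
A linear family consists of complete simple games $G(m)$, $m\in\N^d$, with common values of $t$ and $r$, such that the entries of the type composition and of the SMW vectors are affine functions of $m$ with integer coefficients.
\end{definition}

\begin{theorem}\label{thm_universal}
A set $X\subseteq\N^d$ equals $\{m\mid G(m)\text{ is weighted}\}$ for some linear family if and only if it is a Boolean combination of sets $\{m\mid p(m)>0\}$ with $p\in\Z[m_1,\dots,m_d]$. The family can be computed from the Boolean combination.
\end{theorem}

As in other universality theorems, see e.g.\ \cite{mnev}, we simulate arithmetic step by step. Put $M_a=m_a+2$ and let $\xi_1,\dots,\xi_J$ be positive real unknowns. A \emph{test} is a monotone Boolean function $f$ on a box $\prod_j\{0,\dots,c_j\}$. It is \emph{passed} by $\xi$ if $\xi\cdot z>\xi\cdot z'$ whenever $f(z)=1$ and $f(z')=0$. We use three kinds of tests, in which all $c_j$ that are not mentioned are zero.
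\begin{enumerate}
\item[(T1)] Let $c_\alpha=1$, let $c_j\in\{0,1,2,M_1,\dots,M_d\}$ for $j\neq\alpha$, and let $f(z)=z_\alpha$. This is passed if and only if $\xi_\alpha>\sum_{j\ne\alpha}c_j\xi_j$.
\item[(T2)] Let $(c_\alpha,c_\beta)=(1,M)$ with $M\in\{2,M_1,\dots,M_d\}$, and let $f$ have the minimal true points $(1,1)$ and $(0,M)$. This is passed if and only if $(M-2)\xi_\beta<\xi_\alpha<M\xi_\beta$.
\item[(T3)] Let $c_\alpha=c_\beta=c_\gamma=1$ and let $f$ be the majority function. This is passed if and only if $|\xi_\beta-\xi_\gamma|<\xi_\alpha<\xi_\beta+\xi_\gamma$.
\end{enumerate}

\begin{lemma}\label{lem_tests}
For every Boolean combination $X$ as in Theorem~\ref{thm_universal}, one can compute a list of at least two tests such that $m\in X$ if and only if some positive $\xi$ passes all of them. Every coordinate is positive in a minimal true point of some test.
\end{lemma}
\begin{proof}
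On integers, the negation of $p>0$ is $1-p>0$. So $X$ is a conjunction of clauses ``$p_1>0$ or \dots\ or $p_b>0$''. We use separate unknowns for each clause.

A clause holds if and only if $\sum_a p_a\eta_a>0$ for some positive $\eta_1,\dots,\eta_b$. Write $2\sum_a p_a\eta_a=Q-P$, where $P$ and $Q$ are linear forms in $\eta$ whose coefficients are non-zero polynomials in $M_1,\dots,M_d$ with non-negative integer coefficients. Each form is obtained from the $\eta_a$ by a non-empty sequence of steps. A step adds two different earlier terms or multiplies an earlier term by $2$ or by some $M_a$.

Take an unknown for each $\eta_a$ and for each step. For a step of $P$, use (T1) to demand that its unknown is larger than the result of the operation on the unknowns of its arguments. For a step of $Q$, use (T2) or (T3) to demand that it is smaller. Finally, use (T1) to demand that the last unknown of $Q$ exceeds the last unknown of $P$.

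If all tests are passed, then $Q>P$ by induction over the steps. If $Q>P$, then we pass all tests by choosing each unknown sufficiently close to the result of its operation. The last claim holds because every unknown is the $\xi_\alpha$ of a test (T1) or occurs in a test (T2) or (T3).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_universal}]
Call a real vector $y$ bad if it satisfies the inequalities of $D$ and has, for each SMW vector $s$, a coordinate with $y_p\le s_p-1$. Losing vectors are bad, and rounding a bad vector up gives a losing vector. So $G(m)$ is weighted if and only if there is a positive $u$ with $u\cdot s>u\cdot y$ for all SMW vectors $s$ and all bad $y$. This is a first-order statement about $m$ over the real field. By quantifier elimination \cite{tarski} it is a Boolean combination of the stated kind.

For the converse let $f_1,\dots,f_E$ be the tests of Lemma~\ref{lem_tests}, with side lengths $c^\nu_j$. Put $c^\nu=(c^\nu_0,c^\nu_1,\dots,c^\nu_J)$ with $c_0^\nu=2\nu$, and put $N=2E+2+\sum_aM_a$. In decreasing order of strength, the agents are:
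\begin{itemize}
\item single agents $\sigma_1,\dots,\sigma_E$, called selectors;
\item a block $0$ of $N$ juniors;
\item blocks $1,\dots,J$, each consisting of $N$ seniors followed by $N$ juniors.
\end{itemize}
A coalition without a selector loses, and one with at least two selectors wins. If $\sigma_\nu$ is its only selector, we compare its numbers of members in the blocks $0,\dots,J$ lexicographically with $c^\nu$. It wins if they are larger and loses if they are smaller. In case of equality it wins if and only if $f_\nu(z)=1$, where $z_j$ is its number of seniors in block $j$. Since $c^1,\dots,c^E$ increase lexicographically and the $f_\nu$ are monotone, this is a complete simple game $G(m)$.

\emph{The games form a linear family.} A coalition wins exactly if it dominates, in the shift order, one of the following coalitions:
\begin{enumerate}
\item[(i)] $\{\sigma_{E-1},\sigma_E\}$;
\item[(ii)] $\sigma_\nu$ with block counts $(c^\nu_0,\dots,c^\nu_{j-1},c^\nu_j+1,0,\dots,0)$ and no seniors, where $0\le j\le J$;
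\item[(iii)] $\sigma_\nu$ with block counts $c^\nu$, where $z$ is a minimal true point of $f_\nu$.
\end{enumerate}
All entries are affine in $m$. Coalition (i) is incomparable with all others. Coalitions with different $\nu$ are incomparable, because a stronger selector comes with fewer members of block $0$. A coalition (iii) dominates no other one in the list.

Coalition (ii) with index $j$ dominates another one with the same $\nu$ exactly if the latter agrees with $c^\nu$ up to block $j$, has no seniors up to block $j$, and has at most one member after block $j$. Every block count and every senior count is either constant or always at least $2$. So the minimal members of the list, which include all coalitions (iii), are the same for all $m$.

It remains to check the peak condition of Theorem~\ref{thm_cf}. No listed coalition exhausts a class of size $N$. The coalitions (iii) provide the peaks at the selectors, at block $0$, and, by Lemma~\ref{lem_tests}, at all senior classes. For the juniors of block $j$ choose $\nu$ with $c^\nu_j\ge1$. By the previous paragraph, a minimal member below coalition (ii) with index $j$ contains such a junior.

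\emph{$G(m)$ is weighted if and only if $m\in X$.} Given a representation that is constant on classes, let $\xi_j>0$ be the difference between the weights of a senior and a junior of block $j$. The coalitions with selector $\sigma_\nu$ and block counts $c^\nu$ show that $\xi$ passes $f_\nu$.

Conversely, let $\xi$ pass all tests, and choose $\theta_\nu$ such that $f_\nu(z)=1$ is equivalent to $\xi\cdot z\ge\theta_\nu$. Choose $U_J,\dots,U_0,H$ in this order, each sufficiently large. Give weight $U_j$ to the juniors of block $j$, weight $U_j+\xi_j$ to its seniors, and weight $H-\sum_jU_jc^\nu_j-\theta_\nu$ to $\sigma_\nu$. With quota $H$ this represents $G(m)$.
\end{proof}

\begin{corollary}\label{cor_undecidable}
There are $d,t,r$ such that no algorithm decides, for a linear family with $d$ parameters, $t$ types, and $r$ SMW vectors, whether all its members are weighted. The same holds, for suitable $d,t,r$, for the question whether some member is weighted.
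\end{corollary}
\begin{proof}
By the theorem of Davis, Putnam, Robinson, and Matiyasevich, see \cite{davis}, there is an integer polynomial $f$ such that the set of $a\in\N$ for which $f(a,m)=0$ has a solution $m\in\N^d$ is undecidable. Apply Theorem~\ref{thm_universal} to the set $\{(a,m)\mid f(a,m)^2>0\}$ or to its complement, and then substitute a value for $a$.
\end{proof}

\section{\uppercase{Enumeration of weighted games}}\label{sec_count}

\begin{theorem}\label{thm_count}
\leavevmode
\begin{enumerate}
\item[(a)] If $t\le3$ or $r\le2$, then the weighted games form a definable set, so that $\wg(n,t,r)$ is eventually quasi-polynomial. For $t\le 3$ the formula can be computed from $t$ and $r$.
\item[(b)] There are a quasi-polynomial $Q$ and constants $c,C>0$ such that, for all large $n$,
\[ c\,n^5\log n\le\wg(n,4,3)-Q(n)\le C\,n^{11/2}. \]
\end{enumerate}
\end{theorem}

\begin{corollary}
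The function $\wg(n,4,3)$ agrees with a polynomial on no infinite arithmetic progression. The series $\sum_n\wg(n,4,3)x^n$ has the unit circle as a natural boundary, and its coefficients satisfy no non-trivial linear recurrence with polynomial coefficients.
\end{corollary}
\begin{proof}
No polynomial grows at a rate between $n^5\log n$ and $n^{11/2}$. By \cite{carlson}, an integer power series with radius of convergence $1$ either has the form $P(x)/(1-x^a)^b$ with a polynomial $P$, or has the unit circle as a natural boundary. The first alternative would give eventually quasi-polynomial coefficients. A recurrence would give a linear differential equation with polynomial coefficients, see \cite{stanley}, and hence only finitely many singularities.
\end{proof}

We prove the theorem in four steps, leaving the case $r\le2$ to the appendix. Throughout, $t$ and $r$ are fixed, and ``bounded'' means bounded independently of the game.

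\subsection{Step 1: Split Nodes}

Fix an ordering $\pi$ of the $t$ coordinates. It need not be the natural one, and $\le_\lex$ always refers to $\pi$. A \emph{node of level} $h$ is a non-empty subset of $D$ obtained by prescribing the values of the first $h$ coordinates of $\pi$. The next coordinate is its \emph{leading} coordinate. The nodes of level $h+1$ inside it are its \emph{children}, ordered by the value of that coordinate. A node is winning or losing if all its vectors are, and \emph{split} otherwise.

\begin{lemma}\label{lem_nodes}
Let $F$ be a node.
\begin{enumerate}
\item[(i)] $F$ has a least element $\bot F$ and a greatest element $\top F$, and these also bound all real solutions of the constraints of $F$. They are non-decreasing functions of the prescribed values, with Lipschitz constant $1$ in the maximum norm.
\item[(ii)] $F$ is closed under coordinatewise maxima and under $y\mapsto\max(y-\one,\bot F)$. Rounding up a real solution gives an element of $F$.
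\item[(iii)] Any $y\le y'$ in $F$ are joined by an increasing chain of unit steps in $F$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $N_p=n_1+\dots+n_p$. Let $a$ run through $0$ and the prescribed coordinates, with values $c_a$, where $c_0=N_0=0$. Then (i) follows from
\[
 (\top F)_p=\min_a\bigl(c_a+(N_p-N_a)^+\bigr),\qquad
 (\bot F)_p=\max_a\bigl(c_a-(N_a-N_p)^+\bigr).
\]
The operations in (ii) preserve integer bounds on differences and the prescribed values.

For (iii) let $y\ne y'$. Take a maximal interval of consecutive indices on which $y'-y$ attains its maximum. It contains no prescribed coordinate, and its first index $p$ has $y'_p>y'_{p-1}$. Its last index $p$ with this property is a peak of $y'$. So $y\le y'-e_p\in F$, and we iterate.
\end{proof}

So the values of the leading coordinate on a node form an interval. The losing children come first, then the split ones, and then the winning ones.

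\begin{definition}
A game is $\pi$-regular if, for every split node $F$, the minimal winning vectors of $F$ are SMW and the maximal losing vectors of $F$ are SML.
\end{definition}

This property is definable.

\begin{lemma}\label{lem_regular}
If a positive vector $u$ separates $D$ and decreases along $\pi$, then the game is $\pi$-regular.
\end{lemma}
\begin{proof}
Let $y$ be minimal winning in a split node $F$. Then $y\ne\bot F$, so some $y-e_p\in F$ is losing. Let $s\le y$ be SMW. If $s_a<y_a$ for a prescribed coordinate $a$, then $u\cdot s\le u\cdot y-u_a\le u\cdot(y-e_p)$, a contradiction. Hence $s\in F$ and $s=y$. The argument for losing vectors is symmetric.
\end{proof}

From now on the game is $\pi$-regular. Every split node contains an SMW vector, so each level has at most $r$ split nodes. The \emph{pivot} $\tau$ of a split node $F$ is the largest value of the leading coordinate at a losing vector of $F$. The children with values at most $\tau-r$ are losing, and those with values at least $\tau+1$ are winning. This gives:
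\begin{quote}
$(*)$ An SMW vector in $F$ lies in a split child or is the least element of the first winning child. An SML vector in $F$ lies in a split child or is the greatest element of the last losing child. In both cases its leading coordinate lies in $[\tau-r,\tau+1]$.
\end{quote}

\begin{lemma}\label{lem_single}
Let the split node $F$ contain exactly one SMW vector $s$.
\begin{enumerate}
\item[(i)] For $y\in F$, the statements ``$y$ wins'', $y\ge s$, and $y\ge_\lex s$ are equivalent.
\item[(ii)] If the midpoint of $y',y''\in D$ takes the prescribed values of $F$, then $v=2s-y'-y''$ satisfies $v>_\lex0$ or $v\le\one$.
\end{enumerate}
\end{lemma}
\begin{proof}
By regularity, $s$ is the only minimal winning vector of $F$. Suppose that $y>_\lex s$ loses, and take the node of largest level containing both. Its child containing $s$ precedes its child containing $y$, so both children are split. This gives two SMW vectors in $F$, and (i) follows.

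For (ii) let $z$ be the midpoint and suppose $z\ge_\lex s$. Then $\lceil z\rceil\in F$ and $\lceil z\rceil\ge_\lex s$. By (i) we get $s\le\lceil z\rceil\le z+\frac12\one$.
\end{proof}

\subsection{Step 2: Free Parameters}

Call a split node \emph{free} if its pivot has distance more than $3r$ from both ends of the range of its leading coordinate.

\begin{lemma}\label{lem_free}
A $\pi$-regular game has at most $r$ free nodes. There are $O(n^{t+r-1})$ such games with $n$ agents.
\end{lemma}
\begin{proof}
A free node $F$ has a winning child. Choose an SMW vector $s(F)\in F$ below the least element of the first winning child. By Lemma~\ref{lem_nodes}(i), $s(F)$ exceeds the least element of its own child by at most $r\one$. So $s(F)\le\bot F'+r\one$ for each node $F'$ of larger level that contains $s(F)$. By $(*)$, no such $F'$ is free. Hence $F\mapsto s(F)$ is injective.

A game is determined by $\widehat n$ and by listing, level by level, the pivot and the number of split children of each of its at most $tr$ split nodes. There are $O(n^{t-1})$ choices for $\widehat n$, $O(n)$ choices at each free node, and $O(1)$ choices at each other split node.
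\end{proof}

\subsection{Step 3: Elimination of Weights}

We write an inequality $u\cdot v>0$ simply as $v$ and call it a \emph{constraint}. Suppose that a system consists of boundedly many constraints that are definable functions of the game. If the coefficients of one unknown are bounded, then Fourier--Motzkin elimination of this unknown gives a system of the same kind. Once a single unknown is left, solvability is definable. The next lemma removes unbounded coefficients.

\begin{lemma}\label{lem_sign}
For every $C$ there is a $K\ge r+1$, computable from $t,r,C$, with the following property. Let $p$ be the leading coordinate of level $h$. Let $u$ be a positive vector on the last $t-h$ coordinates of $\pi$, with largest entry $u_p$, that separates all nodes of level $h$. Let
\[
 v=b+\sum_a\lambda_az^a,\qquad \sum_a\lambda_a=0,\quad\sum_a|\lambda_a|\le C,\quad\|b\|_\infty\le C,
\]
where the $z^a$ are SMW or SML vectors that differ by at most $C$ in each of the first $h$ coordinates of $\pi$. If $|v_p|>K$, then $u\cdot v$ has the sign of $v_p$.
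\end{lemma}
\begin{proof}
Let $F$ be the node of level $h$ containing $z^1$ and put
\[
 \kappa=\frac{u\cdot(\top F-\bot F)+u_p}{(\top F-\bot F)_p+1}\ge u_p,\qquad
 \varphi(y)=u\cdot(y-\bot F)-\kappa\,(y-\bot F)_p .
\]
Then $\varphi(\bot F)=0$, $\varphi(\top F)=\kappa-u_p$, and $\varphi$ has Lipschitz constant at most $(t+1)\kappa$. We claim that $\varphi(z)=O(\kappa)$ for each $z=z^a$. This gives $u\cdot v=\kappa v_p+O(\kappa)$ and proves the lemma, since all implied constants are effective.

Let $F'$ be the node of level $h$ containing $z$. By Lemma~\ref{lem_nodes}(i), $\varphi=O(\kappa)$ at $\bot F'$ and $\top F'$, and hence on the segment between them. If $F'$ is not split, then $z$ is an endpoint of this segment.

Otherwise let $\tau$ be the pivot of $F'$. Let $y^+$ be the point of the segment with $p$th coordinate $\tau+1$, or $\top F'$ if there is none. Let $y^-$ be the point with $p$th coordinate $\tau-r$, or $\bot F'$ if there is none. Then $y^+$ lies above a winning vector of $F'$, and $y^-$ lies below a losing one. By Lemma~\ref{lem_nodes}(iii), $F'$ contains both a winning and a losing vector within one unit step of $z$. As $u$ separates $F'$, we get
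\[ u\cdot y^--u_p<u\cdot z<u\cdot y^++u_p. \]
By $(*)$ we have $|y^\pm_p-z_p|\le r+1$. Thus $\varphi(y^-)-O(\kappa)\le\varphi(z)\le\varphi(y^+)+O(\kappa)$.
\end{proof}

Let $g$ be the first coordinate of $\pi$. For given weights of the other coordinates, consider $u\cdot s>q>u\cdot\ell$ and $u_g>0$ as inequalities in the two unknowns $q$ and $u_g$. They are solvable if and only if every minimal positive combination that cancels both unknowns is valid. Such a combination involves at most three inequalities. So we obtain the following constraints, where $s,s'$ are SMW, $\ell,\ell'$ are SML, and coordinate $g$ is omitted:
\begin{enumerate}
\item[(A)] $s-\ell$ for $s_g\le\ell_g$;
\item[(B)] $(\ell'_g-\ell_g)s-(\ell'_g-s_g)\ell-(s_g-\ell_g)\ell'$ for $\ell_g<s_g<\ell'_g$;
\item[(C)] $(s'_g-\ell_g)s+(\ell_g-s_g)s'-(s'_g-s_g)\ell$ for $s_g<\ell_g<s'_g$.
\end{enumerate}
Let $\Sigma$ consist of these constraints and of the \emph{order constraints}, which say that the remaining weights are positive and strictly decrease along $\pi$. By Lemmas~\ref{lem_u} and~\ref{lem_regular}, a game is weighted if and only if, for some $\pi$, it is $\pi$-regular and $\Sigma$ is solvable.

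Suppose that a system contains the order constraints for the last $t-h$ coordinates and all constraints $s-\ell$ inside a node of level $h$. These have $|v_p|\le r+1$, and by regularity they force $u$ to separate all nodes of level $h$. Any further constraint as in Lemma~\ref{lem_sign} therefore makes the system unsolvable if $v_p<-K$, and can be deleted if $v_p>K$. We call this definable operation \emph{reduction at level $h$}.

By $(*)$ for the node $D$, all SMW and SML vectors differ by at most $r+1$ in coordinate $g$. So reduction at level $1$ applies to all of $\Sigma$. Afterwards the second weight has bounded coefficients and can be eliminated. For $t\le3$ at most one unknown remains, which proves Theorem~\ref{thm_count}(a) in this case.

\subsection{Step 4: Four Types and Three SMW Vectors}

\begin{lemma}\label{lem_main}
For $t=4$ and $r=3$ there is a definable set $\mathcal P$ of weighted games that contains all but $O(n^{11/2})$ of the weighted games with $n$ agents.
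\end{lemma}
\begin{proof}
Fix $\pi=(g,i,j,k)$. We divide the $\pi$-regular games into finitely many definable parts. In each part, either solvability of $\Sigma$ is definable, or $\Sigma$ is solvable for only $O(n^{11/2})$ games with $n$ agents. Then $\mathcal P$ can be taken to consist of the solvable games in the parts of the first kind, for all $\pi$.

Reduce $\Sigma$ at level $1$, with constant $K$, and discard the games that this shows to be unsolvable. Eliminating $u_i$ gives a system $\Sigma'$ in $u_j>u_k>0$, which contains all constraints $s-\ell$ inside nodes of level $2$. Call a constraint of $\Sigma'$ \emph{local} if the SMW and SML vectors in it differ by a bounded amount in coordinate $i$. Local constraints can be reduced at level $2$. So solvability is definable whenever every constraint is local or has bounded $v_j$.

Let $B$ be a constant that is sufficiently large compared with $K$. In the following case distinction, the pivots are those of the split nodes of level $1$.

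\smallskip
\emph{Case 1: any two pivots differ by at most $B$.} By $(*)$, each constraint (A), (B), or (C) contains at most one vector outside the split nodes of level $1$. The other vectors have their $i$th coordinate within $r$ of a pivot. If the constraint survived the reduction, then $|v_i|\le K$. Its coefficients sum to zero, so the exceptional vector also has its $i$th coordinate at bounded distance from the pivots. Thus all constraints of $\Sigma'$ are local.

\smallskip
\emph{Case 2: two pivots differ by more than $B$, and either level $1$ has three split nodes or a constraint (B) or (C) has survived.} We find three consecutive nodes of level $1$, which include all split ones and whose middle one is split, together with numbers $\tau_-,\tau,\tau_+$ such that
\[ |2\tau-\tau_--\tau_+|\le K+O(1). \]
Here the number of a split node is its pivot. The number of a losing node $F$ is $(\top F)_i$, and that of a winning node is $(\bot F)_i$. Indeed, with two split nodes this is the inequality $|v_i|\le K$ for the surviving constraint. With three split nodes it follows from $v_i\ge-K$ for one constraint (B) and one constraint (C) on these nodes.

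Two of the three numbers differ by more than $B$. So $\tau_-$ and $\tau_+$ lie on opposite sides of $\tau$, at distance at least $B/2-O(K)$. By Lemma~\ref{lem_nodes}(i), both are within $1$ of the range of coordinate $i$ on the middle node. So the middle node is free. However, its pivot has only $O(1)$ possible values once $\widehat n$, the data of the node $D$, and the other pivots of level $1$ are known. The count in Lemma~\ref{lem_free} loses a factor $n$, and this case contains $O(n^5)$ games.

\smallskip
\emph{Case 3: level $1$ has exactly two split nodes $X$ and $Y$, their pivots differ by more than $B$, and no constraint (B) or (C) has survived.} No constraint (A) joining $X$ and $Y$ survives either. Besides the order constraints, only the constraints $s-\ell$ inside $X$ and inside $Y$ are left. If none of them has $v_i<0$, then $\Sigma'$ consists of the constraints with $v_i=0$, and these are local.

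So let $s_i<\ell_i$ for some $s,\ell\in X$. The children of $X$ containing $s$ and $\ell$ are both split. Since $r=3$, the node $X$ has exactly two split children $X_1,X_2$, which are consecutive and in this order. Each of $X_1,X_2,Y$ contains exactly one SMW vector, which we call $s^1,s^2,s^3$, respectively.

Let $\ell^1$ and $\ell^2$ range over the SML vectors of $X_1$ and $X_2$. By $(*)$, the only other possible SML vector of $X$ is the greatest element $T$ of the child preceding $X_1$. Likewise, $Y$ has at most one SML vector $T'$ with $T'_i\ne s^3_i$. It is the greatest element of the child preceding that of $s^3$, so that $s^3\le T'+\one$. Constraints involving a missing $T$ or $T'$ are to be omitted below.

The constraints with $v_i<0$ are the $s^1-\ell^2$. Those with $v_i>0$ are $s^2-\ell^1$, $s^1-T$, $s^2-T$, $e_i-e_j$, and $s^3-T'$. Up to sums of other constraints, $\Sigma'$ therefore consists of the order constraints, the constraints inside nodes of level $2$, and
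\begin{align}
 &2s^1-T-\ell^2,\label{c1}\\
 &s^1-\ell^2+e_i-e_j,\label{c2}\\
 &s^1-\ell^2+s^3-T'.\label{c3}
\end{align}
Only \eqref{c3} can fail to be local, so we may assume that $T'$ exists. Put
\[ a=s^1_j-s^2_j+s^3_j-T'_j. \]
Lemma~\ref{lem_single}(i) and $(*)$ give $0\le s^2_j-\ell^2_j\le4$. So every constraint \eqref{c3} has $a\le v_j\le a+4$. For $-5<a<2$ these coefficients are bounded and we are done.

\smallskip
\emph{Case 3.1: $a\ge2$.} Since $s^3\le T'+\one$, we have $s^1_j-\ell^2_j\ge1$. So \eqref{c2} and \eqref{c3} have $v_j\ge0$. The same holds inside the nodes of level $2$, by Lemma~\ref{lem_single}(i). If \eqref{c1} has $v_j<0$, then $v_k\le1$ by Lemma~\ref{lem_single}(ii) for $X_1$, and the constraint contradicts $u_j>u_k>0$.

Hence, if $\Sigma'$ is solvable, all pairs $(v_j,v_k)$ are lexicographically positive. The converse follows by taking $u_j/u_k$ large. So solvability is definable.

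\smallskip
\emph{Case 3.2: $a\le-5$.} Reduce all constraints other than \eqref{c3} at level $2$. They then have bounded $v_j$, so their joint solvability is definable, and we may assume it. They confine $u_j/u_k$ to an open interval. Its left endpoint $\rho\ge1$ has bounded denominator, so a fixed multiple of $\rho$ is a definable integer function of the game. All constraints \eqref{c3} have $v_j<0$. Hence $\Sigma'$ is solvable if and only if
\begin{equation}\label{product}
  |v_j|\cdot\rho<v_k\quad\text{for all constraints \eqref{c3}.}
\end{equation}

Append this multiple of $\rho$ and the vectors \eqref{c3} to the tuple of the game, and decompose the resulting definable set into cells by Theorem~\ref{thm_presburger}. On a cell, all these quantities and $n$ are affine functions of $m\in\N^d$. Each $m_b$ has a positive coefficient in $n$, because there are finitely many games with $n$ agents. By Lemma~\ref{lem_free}, only $O(n^7)$ games of the cell have at most $n$ agents, so $d\le7$. The numbers $|v_j|$ differ by bounded amounts, and so by constants on the cell.

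If $\rho$ or the $|v_j|$ are constant on the cell, then \eqref{product} is linear and hence definable. Otherwise $\rho$ and $|v_j|$ are positive non-constant affine functions on $\N^d$. Each of them is then at least a positive multiple of one of the parameters. Since $v_k=O(n)$, condition \eqref{product} forces one of these parameters to be $O(\sqrt n)$. For $d\ge2$, one further parameter is determined by $n$ and the others. This leaves $O(n^{1/2+d-2})=O(n^{11/2})$ games with $n$ agents. For $d\le1$ there is at most one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_count}(b)]
Let $Q$ be the quasi-polynomial that counts $\mathcal P$ for large $n$. Then $\wg(n,4,3)-Q(n)$ counts the weighted games outside $\mathcal P$, and the upper bound is Lemma~\ref{lem_main}.

The family $\mathcal F$ of Lemma~\ref{lem_example} is definable, so the counting function of $\mathcal F\cap\mathcal P$ is eventually quasi-polynomial. All games of $\mathcal P$ are weighted, so this function is $O(n^5\log n)$, and therefore $O(n^5)$. Thus $\Theta(n^5\log n)$ weighted games of $\mathcal F$ lie outside $\mathcal P$.
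\end{proof}

\section*{\uppercase{Appendix}}

\subsection*{Proof of Theorem~\ref{thm_count}(a) for at most Two SMW Vectors}

Every $p<t$ is a peak of an SMW vector. If $t$ is not, then the last class has no influence, and $u_t$ can be taken arbitrarily small in Lemma~\ref{lem_u}. For such games we only use orderings $\pi$ that end with $t$. By Lemma~\ref{lem_regular} it suffices to treat $\pi$-regular games.

If no node has two split children, then every winning vector is lexicographically larger than every losing one. Rapidly decreasing weights then separate $D$.

Otherwise $r=2$. Let $F$ be the node of smallest level with two split children $F_1,F_2$, in this order, and let $s^1,s^2$ be their SMW vectors. Since $F$ and its ancestors are the only split nodes of their levels, the game is weighted if and only if positive weights separate $F$: the prescribed coordinates can be given much larger, rapidly decreasing weights.

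Let $g$ be the leading coordinate of $F$. Let $\ell^a$ range over the SML vectors of $F_a$, and let $T$ be the greatest element of the child preceding $F_1$, if there is one. Eliminating $q$ and $u_g$ as in Step~3 leaves the constraints
\[
  s^1-\ell^1,\qquad s^2-\ell^2,\qquad 2s^1-T-\ell^2,\qquad s^1-\ell^2
\]
for the positive weights of the coordinates after $g$. On these coordinates the last constraint is redundant, because $g$ is a peak of $s^1$ or $s^2$. In the first case $s^1-e_g\le T$, so $s^1-\ell^2\ge2s^1-T-\ell^2$. In the second case $s^2-e_g\le\ell^1$ for some $\ell^1$, so $s^1-\ell^2\ge(s^1-\ell^1)+(s^2-\ell^2)$.

We claim that
\begin{equation}\label{close}
  y\in F_a\ \text{ and }\ \ell^a\le_\lex y\le_\lex s^a\quad\text{imply}\quad y-\ell^a\le\one.
\end{equation}
Let $p$ be the first coordinate in which $\ell^a$ and $s^a$ differ. By Lemma~\ref{lem_single}(i) we have $\ell^a_p<s^a_p$, and all vectors of $F_a$ with this property lose. So $\ell^a$ is the greatest of them. Since $y_p\le s^a_p$, the vector $\max(y-\one,\bot F_a)$ is one of them, which proves \eqref{close}.

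In particular, $s^a-\ell^a$ is lexicographically positive and at most $\one$. Let $\ell^*$ be the lexicographically largest $\ell^2$ and put $v^*=2s^1-T-\ell^*$. If $T$ does not exist or $v^*>_\lex0$, then all remaining constraints are lexicographically positive, and the game is weighted.

Otherwise $v^*\le\one$ by Lemma~\ref{lem_single}(ii). By \eqref{close}, all entries of $2s^1-T-\ell^2=v^*+(\ell^*-\ell^2)$ are then at most $2$. So we have a system of bounded size whose coefficients are integers not exceeding $2$. A system without a positive solution keeps this property when coefficients are lowered. Every subset of $\N^b$ has finitely many minimal elements (Dickson's lemma), so the unsolvable systems are exactly those below one of finitely many fixed systems. This is a definable condition. \qed

\subsection*{Open Problems}

We expect that $n^5\log n$ is the true order of the difference in Theorem~\ref{thm_count}(b), but we have not proved this. For the other pairs with $t\ge4$ and $r\ge3$, it remains to decide whether $\wg(n,t,r)$ is eventually quasi-polynomial. Our proof uses that all relevant products are bounded from above, as in \eqref{product}. If they can be bounded from either side, then cancellation has to be excluded by other means. It would also be interesting to know how small $t$ and $r$ can be in Corollary~\ref{cor_undecidable}.

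\end{document}
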